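\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\title{Trading Width for Running Time in Learning\\ Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
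\maketitle

\begin{abstract}
Under a regularity assumption of order $\alpha$, gradient methods train a shallow network of width $m$ to excess risk $O(n^{-\alpha/(1+\alpha)})$, or $O(n^{-\alpha})$ without noise, provided that $m\gtrsim\tau^3$, where $\tau$ is the training horizon (Lei, Jin and Ying, 2022). We determine how far this width requirement can be lowered when the algorithm may be changed. For tanh networks, a computational budget of $(nm)^{\Theta(M)}$ adds to these rates an error of order
\[
\min\big\{(mM^2)^{-\frac{\alpha}{2-\alpha}},\ M^{-\frac{\alpha}{1-\alpha}}\big\},
\]
up to logarithmic factors. A one-pass algorithm gives the upper bound. The lower bound is unconditional for statistical query algorithms. Its exponents extend to all algorithms if Goldreich's generator has nearly exponential security. For $\alpha<1$, the threshold for polynomial time is therefore $m=\tau^{2-\alpha}$. Below it the rates remain attainable, and the logarithm of the time required is $\min\{\tau^{1-\alpha},\tau^{1-\alpha/2}/\sqrt m\}\cdot n^{o(1)}$.
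\end{abstract}

\section{Introduction}

Most guarantees for neural networks trained by gradient descent (GD) or stochastic gradient descent (SGD) ask for a wide network. Such a condition can have several sources. It may come from the proof, from the particular algorithm, or from the learning problem itself. Only in the last case does it mark a limit to further progress.

The stability analysis of shallow neural networks (SNNs) is a good place to tell these sources apart, since its assumptions mention neither a kernel nor the input dimension. Richards and Kuzborskij~\cite{RK} proved risk bounds for GD at width $m\gtrsim\tau^5$, where $\tau$ is the step size times the number of steps. Lei, Jin and Ying~\cite{LJY} lowered this to $m\gtrsim\tau^3$ and covered SGD. They assume that adding the penalty $\lambda\|\bW-\bW_0\|_2^2$ raises the least population risk by $O(\lambda^\alpha)$. From $n$ examples they obtain the rate $n^{-\alpha/(1+\alpha)}$ with $\tau\asymp n^{1/(1+\alpha)}$, and the low-noise rate $n^{-\alpha}$ with $\tau\asymp n$. They ask whether the width requirement can be improved, or made independent of the horizon. An example on which GD fails would leave open that another optimizer, or a wider student network, removes the requirement. We therefore study the following question.

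\begin{quote}
\centering\em How much width does any efficient algorithm need to reach these rates, and how much computation does it take to reach them with less?
\end{quote}

We answer both parts for the tanh activation, with matching exponents.

\begin{enumerate}
\item \emph{Lower bounds.} A statistical query algorithm with $(nm)^{O(M)}$ queries of inverse polynomial tolerance has worst-case excess risk at least
\begin{equation}\label{eq:Phi}
\Phi_\alpha(m,M):=\min\big\{(mM^2)^{-\frac{\alpha}{2-\alpha}},\ M^{-\frac{\alpha}{1-\alpha}}\big\}
\end{equation}
up to logarithmic factors. The labels in the hard instances are exactly the outputs of a width-$m$ network. The initialization may be zero or symmetrized Gaussian, and the learner may output any function. Assumptions on local pseudorandom generators extend the resulting exponents to all algorithms.

\item \emph{A matching algorithm.} In time $\mathrm{poly}(d)(nm)^{O(M)}$, where $d$ is the dimension, a one-pass algorithm attains the rates of~\cite{LJY} up to logarithmic factors, plus $O(\Phi_\alpha(m,M))$. It needs no condition on the width and allows misspecification.

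\item \emph{The exchange rate.} For $\alpha<1$, the cubic requirement can be replaced by $m\gtrsim\tau^{2-\alpha}$ in polynomial time, and the lower bounds exclude every smaller exponent. Below this threshold, raising the running time to the power $M$ has the same effect as multiplying the width by $M^2$, until $M$ reaches $\tau^{1-\alpha}$. From then on every width suffices. In this model, overparameterization is thus needed for computational reasons only.
\end{enumerate}

Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:setup} describes the model. Section~\ref{sec:results} states the results, Section~\ref{sec:idea} explains the arguments, and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the appendices.

\section{Related Work}\label{sec:work}

Two lines of research are relevant: sufficient widths for gradient methods, and the complexity of learning networks with bounded weights.

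\medskip\noindent\textbf{Width requirements of gradient methods.}
Wang et al.~\cite{Wang} extended~\cite{RK,LJY} to other output scalings and to three layers, and removed a side condition on the GD iterates. For the scaling studied here their requirement remains cubic. For self-bounded classification losses, Taheri and Thrampoulidis~\cite{TT} showed that it suffices for the width to exceed the fourth power of the distance to a nearly interpolating network. Other results give minimax rates at polynomial width under source conditions for the neural tangent kernel~\cite{NM,Zhou}. All of these are sufficient conditions for particular algorithms. Singh et al.~\cite{Singh} derive lower bounds on the effective width of the learner from statistical query bounds. Our learner is unrestricted in size, and $m$ is the width at which the regularity assumption holds. We know of no earlier algorithm-independent lower bound on this width.

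\medskip\noindent\textbf{Complexity of learning networks with bounded weights.}
Superpolynomial lower bounds for shallow networks are known under cryptographic assumptions~\cite{KS,DV} and for statistical queries~\cite{SVWX}. Closest to our reduction is that of Daniely and Vardi~\cite{DV}, from whom we take the idea of encoding the hyperedges of Goldreich's generator~\cite{Gol} as inputs. Our statistical query argument follows Feldman, Perkins and Vempala~\cite{FPV}, who applied hypercontractivity to planted constraint satisfaction problems. What we add is an exact embedding of these problems near a given initialization, at a cost in displacement that our upper bound shows to be essentially optimal.

For one halfspace with margin $1/B$, time $\exp(\tilde O(B^2))$ suffices with polynomially many examples~\cite{BS,DKM}. This is nearly optimal for proper learners under the randomized exponential time hypothesis~\cite{DKM}. Kernel methods learn a sigmoid of norm $B$ in time $\exp(\tilde O(B))$, but use as many examples~\cite{SSS}. In our problem up to $m$ neurons move, by very different amounts, and the sample size must stay nearly optimal. Our algorithm combines exponentiated gradient~\cite{KW}, Fourier deconvolution~\cite{SC} and importance sampling~\cite{CD}. It also uses the Gaussian change of measure familiar from PAC-Bayes margin bounds~\cite{LS}.

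\section{Problem Setup}\label{sec:setup}

We use the model of~\cite{LJY} with the tanh activation:
\[
f_{\bW}(\bx)=\sum_{k=1}^m\mu_k\tanh\ip{\bw_k}{\bx},\qquad \bW=(\bw_1,\dots,\bw_m)\in\R^{d\times m},
\]
where $\mu_k\in\{\pm1/\sqrt m\}$ are fixed. The norm $\|\cdot\|_2$ is Euclidean for vectors and Frobenius for matrices. For a distribution $P$ of $(\bx,y)$, let
\[
L(f)=\tfrac12\E(f(\bx)-y)^2,\qquad L(\bW)=L(f_\bW),\qquad L^*=\inf_\bW L(\bW).
\]
The excess risk of a function $f$ is $L(f)-L^*$. The \emph{low-noise case} is $L^*=0$. We call $P$ \emph{realizable} if $y=f_{\bW^*}(\bx)$ almost surely for some $\bW^*$. To keep formulas short, we fix numerical values for the constants in the assumptions.

\begin{assumption}[Data]\label{ass:data}
Almost surely, $\|\bx\|_2\le1$ and $|y|\le2$.
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
The matrix $\bW_0=(\bw_{0,1},\dots,\bw_{0,m})$ satisfies $|f_{\bW_0}|\le1$ on the unit ball, and $\|\bw_{0,k}\|_2^2\le4d$ for all $k$.
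\end{assumption}

The bound on the columns is used only in the lower bounds. Assumption~\ref{ass:init} holds for $\bW_0=0$. It holds with probability at least $1-me^{-d/2}$ when neurons come in pairs with opposite output signs and a common $N(0,s^2I_d)$ weight vector, $s\le1$.

\begin{assumption}[Regularity~\cite{LJY}]\label{ass:reg}
For a given $\alpha\in(0,1]$ and all $\lambda>0$,
\[
\Lambda_\lambda:=\min_\bW\big\{L(\bW)+\lambda\|\bW-\bW_0\|_2^2\big\}-L^*\le\lambda^\alpha .
\]
\end{assumption}

A \emph{learner} knows $\alpha$, $(\mu_k)$ and $\bW_0$, receives $n$ independent examples, and outputs any function $\hat f$. It may be randomized. Its running time includes one evaluation of $\hat f$, and real inputs are supplied to whatever accuracy it requests. GD and SGD with polynomially many steps are polynomial-time learners. For an unconditional lower bound we use the following model.

\begin{definition}[Statistical queries~\cite{Kearns}]
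A statistical query (SQ) algorithm with tolerance $\theta$ receives no examples. It adaptively chooses functions $\varphi(\bx,y)$ with values in $[-1,1]$, and an oracle returns numbers within $\theta$ of $\E\varphi(\bx,y)$. Computation between queries is unrestricted.
\end{definition}

For general learners we need a hardness assumption. Given a predicate $\mathsf P:\{0,1\}^q\to\{\pm1\}$, Goldreich's generator draws a uniform seed $z\in\{0,1\}^N$ and $\lfloor N^s\rfloor$ independent uniform tuples $(i_1,\dots,i_q)$ of distinct indices in $[N]=\{1,\dots,N\}$. It reveals each tuple together with the sign $\mathsf P(z_{i_1},\dots,z_{i_q})$. An algorithm \emph{breaks} the generator if, for all large $N$, it distinguishes these signs from independent uniform signs with advantage more than $1/3$.

\begin{assumption}[Local generators]\label{ass:prg}\leavevmode
\begin{enumerate}
\item[(a)] For every $s>1$ there are $q$ and $\mathsf P$ such that no randomized polynomial-time algorithm breaks the generator.
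\item[(b)] For every $s>1$ and $\delta\in(0,1)$ there are $q$ and $\mathsf P$ such that no randomized algorithm breaks it in time $\exp(N^{1-\delta})$.
\end{enumerate}
\end{assumption}

Part (a) is the main assumption of~\cite{DV}. Part (b) is stronger. Security of this order was proposed in~\cite{AR} for expanding hypergraphs, while we need it only for random ones. It is supported by SQ~\cite{FPV} and sum-of-squares~\cite{KMOW} lower bounds. Assumption~\ref{ass:prg} is used only where it is named.

Throughout, $\ell=\log(10nm)$, the function $\Phi_\alpha$ is given by~\eqref{eq:Phi} for $\alpha<1$, and $\Phi_1=0$. The symbol $\lesssim$ hides a universal constant.

\section{Main Results}\label{sec:results}

The target rate is $n^{-\beta}$, where $\beta=\alpha/(1+\alpha)$ in general and $\beta=\alpha$ in the low-noise case. The corresponding horizon in~\cite{LJY} is $\tau=n^{\beta/\alpha}$. For widths $m=\lceil n^\kappa\rceil$ with rational $\kappa>0$, define
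\begin{equation}\label{eq:gamma}
\gamma=\max\Big\{0,\ \min\Big\{\frac{\beta(1-\alpha)}{\alpha},\ \frac{\beta(2-\alpha)}{2\alpha}-\frac\kappa2\Big\}\Big\}.
\end{equation}
Then $\gamma<1$, and $n^\gamma\asymp\max\{1,\min\{\tau^{1-\alpha},\tau^{1-\alpha/2}/\sqrt m\}\}$. By construction, $\Phi_\alpha(m,n^\gamma)\le n^{-\beta}$. For $0\le\gamma'<\gamma$, on the other hand,
\begin{equation}\label{eq:below}
\Phi_\alpha(m,n^{\gamma'})=n^{-\beta'+o(1)},\qquad
\beta'=\max\Big\{\frac{\alpha(\kappa+2\gamma')}{2-\alpha},\frac{\alpha\gamma'}{1-\alpha}\Big\}<\beta .
\end{equation}
Table~\ref{tab} compares the widths at which polynomial time suffices.

\begin{table}[ht]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Width is & Rate $n^{-\frac{\alpha}{1+\alpha}}$ & Low-noise rate $n^{-\alpha}$\\\hline
GD~\cite{RK} & sufficient & $n^{\frac5{1+\alpha}}$ & $n^5$\\\hline
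GD and SGD~\cite{LJY} & sufficient & $n^{\frac3{1+\alpha}}$ & $n^3$\\\hline
Definition~\ref{def:alg} with $M=1$ & sufficient & $n^{\frac{2-\alpha}{1+\alpha}}$ & $n^{2-\alpha}$\\\hline
Any polynomial-time learner & necessary & $n^{\frac{2-\alpha}{1+\alpha}}$ & $n^{2-\alpha}$\\\hline
\end{tabular}
\caption{Width requirements for $\alpha\in(0,1)$. In the third row the rates hold up to logarithmic factors. The last row means that no smaller exponent suffices. It is unconditional for SQ algorithms with inverse polynomial tolerance, and otherwise uses Assumption~\ref{ass:prg}(a).}\label{tab}
\end{table}

\subsection{Lower Bounds}

We begin with the unconditional bound. Both theorems of this subsection are proved in Appendix~\ref{app:lower}.

\begin{theorem}[Statistical Queries]\label{thm:sq}
Let $\alpha\in(0,1)$ and $b,M\ge1$. Put $q=\lceil b\ell\rceil$ and $d=q\lceil55M\rceil+1$. Let $m\ge256q^2$, and let $\bW_0$ satisfy Assumption~\ref{ass:init}. For every SQ algorithm making at most $e^{b\ell M}$ queries of tolerance $e^{-b\ell}$, there are a realizable distribution satisfying Assumptions~\ref{ass:data} and~\ref{ass:reg} and a valid oracle such that
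\[
\E[L(\hat f)]-L^*\ \ge\ c\,\ell^{-\frac4{1-\alpha}}\,\Phi_\alpha(m,M),
\]
where $c>0$ depends only on $\alpha$ and $b$.
\end{theorem}

The instances behind Theorem~\ref{thm:sq} are systems of sparse parity equations, which Gaussian elimination can solve from individual examples. The same embedding accepts any local predicate, and this yields a bound for all learners.

\begin{theorem}[General Algorithms]\label{thm:prg}
Let $m=\lceil n^\kappa\rceil$ and suppose that $\gamma>0$. Fix output signs and initializations that satisfy Assumption~\ref{ass:init} and can be generated in polynomial time, for example $\bW_0=0$. Suppose a learner has expected excess risk at most $n^{-\beta+o(1)}$, uniformly over $d\le n$ and over realizable distributions satisfying Assumptions~\ref{ass:data} and~\ref{ass:reg}.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:prg}(a), it does not run in polynomial time.
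\item[(b)] Under Assumption~\ref{ass:prg}(b), it does not run in time $\exp(n^{\gamma'})$ for any $\gamma'\in(0,\gamma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\alpha<1$, part (a) bears on both questions about width in~\cite{LJY}. Under Assumption~\ref{ass:prg}(a), the exponent $3$ in $m\gtrsim\tau^3$ cannot be replaced by any number below $2-\alpha$, so the width must grow polynomially with the horizon. Momentum, larger steps, second-order methods and training the output layer cannot change this. Nor can training a polynomially wider student network, because Assumption~\ref{ass:reg} is a promise about width $m$ and need not persist at larger widths.
\end{remark}

\subsection{Upper Bounds}

Our algorithm competes with all networks in which no single neuron has moved far. The following lemma shows that little is lost by ignoring the other neurons. All proofs for this subsection are in Appendix~\ref{app:upper}.

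\begin{lemma}[Changing a Few Neurons]\label{lem:reset}
Let Assumption~\ref{ass:data} hold. If $\bW$ and $\bW'$ differ in $K$ columns, then
\[
L(\bW')-L^*\le3\big(L(\bW)-L^*\big)+\frac{8K^2}{m}.
\]
\end{lemma}

A direct estimate would give a term of order $\sqrt{L^*}K/\sqrt m$. Its absence is the reason that one function $\Phi_\alpha$ governs both the realizable and the misspecified case.

The features of the algorithm are randomly perturbed copies of the initial neurons, passed through a sharpened version of tanh:
\begin{equation}\label{eq:psi}
\psi(t,\bx)=\int_0^\ell\frac{\sin(\omega t)}{\sinh(\pi\omega/2)}\exp\Big(\frac{\omega^2\|\bx\|_2^2}{2\ell}\Big)d\omega .
\end{equation}

\begin{definition}[Exponentiated Gradient on Perturbed Neurons]\label{def:alg}
The parameters are $R\ge1$, $M\in[1,n]$ and $\eta\in(0,1/4]$. Put $H=\lceil\log_2M\rceil$, and for $h=0,\dots,H$ put
\[
N_h=\lceil e^{3\ell2^h}\rceil,\qquad A_h=9R\sqrt{\ell/2^h},\qquad \eta_h=\frac{\eta}{(H+1)A_h}.
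\]
Draw independent $\bg_1,\dots,\bg_{N_H}\sim N(0,I_d)$ and define
\[
\phi_{k,j}(\bx)=\tfrac13\psi\big(\ip{\bw_{0,k}+\bg_j/\sqrt\ell}{\bx},\bx\big).
\]
Let $D_h$ be the list of the $2mN_h$ functions $\pm\phi_{k,j}$ with $k\le m$ and $j\le N_h$. Let $\pi_{h,1}$ be the uniform distribution on $D_h$. For $t=1,\dots,n$ set
\[
f_t=f_{\bW_0}+\sum_{h=0}^HA_h\sum_{\phi\in D_h}\pi_{h,t}(\phi)\,\phi,\qquad
\pi_{h,t+1}(\phi)\propto\pi_{h,t}(\phi)\,e^{-\eta_hv_t(\phi)},
\]
where $v_t(\phi)=(f_t(\bx_t)-y_t)\phi(\bx_t)$. Output $\hat f=\frac1n\sum_{t=1}^nf_t$.

In the \emph{SQ version}, let $A=\sum_hA_h$. Then $v_t(\phi)$ is $A+3$ times the answer to the query $(f_t(\bx)-y)\phi(\bx)/(A+3)$ with tolerance $1/n$.
\end{definition}

\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Let Assumptions~\ref{ass:data} and~\ref{ass:init} hold. Suppose that $\|\bW-\bW_0\|_2\le R$ and $\max_k\|\bw_k-\bw_{0,k}\|_2^2\le M$. Then both versions of the algorithm satisfy
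\[
\E[L(\hat f)]\le(1+6\eta)L(\bW)+\frac{C\ell^4R^2}{\eta n}
\]
for a universal constant $C$. The number of weight updates, and of queries in the SQ version, is at most $e^{10\ell M}$.
\end{theorem}

Thus the total displacement determines the sample size, while the largest displacement of one neuron determines the running time. Together with Lemma~\ref{lem:reset}, this gives the counterpart of Theorem~\ref{thm:sq}.

\begin{theorem}[Excess Population Risk]\label{thm:upper}
Let Assumptions~\ref{ass:data}--\ref{ass:reg} hold. For all $n,m,d,M\ge1$ there is a learner running in time $\mathrm{poly}(d)\,e^{O(\ell M)}$ such that
\[
\E[L(\hat f)]-L^*\lesssim\Big(\frac{\ell^4}{n}\Big)^{\beta}+\Phi_\alpha(m,M).
\]
Here $\beta=\alpha/(1+\alpha)$, or $\beta=\alpha$ if it is known that $L^*=0$. An SQ algorithm with at most $e^{10\ell M}$ queries of tolerance $1/n$ satisfies the same bound.
\end{theorem}

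\begin{corollary}[Width and Time]\label{cor:main}
Let $m=\lceil n^\kappa\rceil$ and $d\le n$, and consider learning under Assumptions~\ref{ass:data}--\ref{ass:reg}.
\begin{enumerate}
\item[(a)] Excess risk $O((\log^4n/n)^\beta)$ is attainable in time $\exp(O(n^\gamma\log n))$, and also with that many statistical queries of tolerance $1/n$. The time is polynomial when $\gamma=0$.
\item[(b)] If $0<\gamma'<\gamma$, no SQ algorithm with inverse polynomial tolerance and $\exp(n^{\gamma'})$ queries attains worst-case excess risk $n^{-\beta+o(1)}$. Under Assumption~\ref{ass:prg}(b), neither does any learner running in time $\exp(n^{\gamma'})$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $\alpha=1/2$ and $L^*=0$, so that the target rate is $n^{-1/2}$ and~\cite{LJY} requires $m\gtrsim n^3$. Polynomial time suffices at $m=n^{3/2}$. At $m=n$ the cost is $\exp(n^{1/4+o(1)})$. At $m=n^\kappa$ with $\kappa\le1/2$ it is $\exp(n^{1/2+o(1)})$.
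\end{remark}

\begin{remark}
The endpoint $\alpha=1$, which covers a risk minimizer within unit distance of $\bW_0$, is exceptional. There $\gamma=0$ for every $\kappa$, and the rates $n^{-1/2}$ and $n^{-1}$ are attainable up to logarithmic factors in polynomial time at every width. As $\alpha\uparrow1$, the thresholds in Table~\ref{tab} tend to $\sqrt n$ and $n$, so the polynomial-time threshold jumps at $\alpha=1$. The exponent $\gamma$ itself is continuous.
\end{remark}

\section{Main Idea of the Proof}\label{sec:idea}

One calculation explains both bounds. At error level $\varepsilon$, Assumption~\ref{ass:reg} allows a total squared displacement $R^2=\varepsilon^{1-1/\alpha}$. Call a neuron \emph{heavy} if its squared displacement exceeds $M$. There can be about $R^2/M$ heavy neurons. Each changes the output by $O(1/\sqrt m)$, so together they account for a risk of about $R^4/(mM^2)$. They matter only if
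\[
\frac{R^4}{mM^2}\ge\varepsilon\quad\text{and}\quad R^2\ge M,
\]
and these two inequalities say that $\varepsilon\le\Phi_\alpha(m,M)$. It remains to show that, with a budget of $e^{\Theta(\ell M)}$, heavy neurons cannot be learned and all others can.

\subsection{Lower Bounds}

\noindent\textbf{Storing a secret in a neuron.}
We encode a tuple in $[N]^q$ by $q$ one-hot blocks. A weight vector of squared norm about $N$ can then store $N$ secret bits and read out those named by the tuple. A small group of such neurons computes a predicate of these bits, and a fixed-point argument makes the computation exact even though the output weights are fixed. With limited accuracy or limited data, predicting the predicate costs nearly $e^N$. Such a limit has to enter the argument, since exponentially many examples would allow the faster kernel method of~\cite{SSS}.

\medskip\noindent\textbf{Meeting the regularity assumption.}
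If $m\varepsilon\ge1$, we replicate the group about $\sqrt{m\varepsilon}$ times. If $m\varepsilon<1$, a single copy is already too strong, so we show informative inputs only with probability $m\varepsilon$. These two cases produce the two branches of $\Phi_\alpha$.

\subsection{Upper Bounds}

\noindent\textbf{Moving a neuron by reweighting.}
Perturb an initial neuron by Gaussian noise of variance $1/\ell$. Moving the neuron by $\bu$ is the same as reweighting the noise by a likelihood ratio whose second moment is $e^{\ell\|\bu\|_2^2}$. Hence $e^{O(\ell M)}$ random copies represent every move with $\|\bu\|_2^2\le M$, in any dimension. The function $\psi$ undoes the blur caused by the noise, up to an error $e^{-\ell}$.

\medskip\noindent\textbf{Keeping the statistical rate.}
A single dictionary of this size would cost a factor $M$ in the regret bound. We therefore sort the neurons by their displacement. Those with $\|\bu\|_2^2\approx2^h$ need a dictionary of logarithmic size $O(\ell2^h)$, but their total coefficient mass is only $O(R\sqrt{\ell/2^h})$. The regret of exponentiated gradient depends on the squared mass times the logarithmic size, and $2^h$ cancels.

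\section{Conclusion}\label{sec:conclusion}

Under the regularity assumption of~\cite{LJY}, the known rates for tanh networks are attainable up to logarithmic factors at every width. The width determines how long it takes to attain them, and Corollary~\ref{cor:main} identifies the exponent of that time.

Several points remain open. The lower bound for general algorithms is conditional, and our bounds differ by logarithmic factors. The matching algorithm does not output a width-$m$ network, and we do not know whether a proper learner achieves the whole tradeoff. The upper bound uses the exponential Fourier decay of tanh, so less smooth activations may behave differently. Finally, the hard inputs are discrete and their dimension grows with $n$. The tradeoff for a fixed input distribution, such as the uniform one on the sphere, is a separate question.

\begin{thebibliography}{99}\small
\bibitem{AR} B.~Applebaum and P.~Raykov. Fast pseudorandom functions based on expander graphs. \emph{TCC}, 2016.
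\bibitem{BS} S.~Ben-David and H.~U. Simon. Efficient learning of linear perceptrons. \emph{NIPS}, 2000.
\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 2018.
\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021.
\bibitem{DKM} I.~Diakonikolas, D.~M. Kane and P.~Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. \emph{NeurIPS}, 2019.
\bibitem{FPV} V.~Feldman, W.~Perkins and S.~Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.
\bibitem{Gol} O.~Goldreich. Candidate one-way functions based on expander graphs. \emph{ECCC}, 2000.
\bibitem{GR} I.~S. Gradshteyn and I.~M. Ryzhik. \emph{Table of Integrals, Series, and Products}, 7th edition. Academic Press, 2007.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 1998.
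\bibitem{KW} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 1997.
\bibitem{KS} A.~R. Klivans and A.~A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. \emph{FOCS}, 2006.
\bibitem{KMOW} P.~K. Kothari, R.~Mori, R.~O'Donnell and D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{LS} J.~Langford and J.~Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
\bibitem{LJY} Y.~Lei, R.~Jin and Y.~Ying. Stability and generalization analysis of gradient methods for shallow neural networks. \emph{NeurIPS}, 2022. arXiv:2209.09298.
\bibitem{NM} M.~Nguyen and N.~M\"ucke. How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044, 2023.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
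\bibitem{RK} D.~Richards and I.~Kuzborskij. Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.
\bibitem{SSS} S.~Shalev-Shwartz, O.~Shamir and K.~Sridharan. Learning kernel-based halfspaces with the 0-1 loss. \emph{SIAM Journal on Computing}, 2011.
\bibitem{Singh} R.~Singh, M.~De~Llanza and C.~L. Buckley. Representation complexity along learning trajectories: Trading width for precision and time. arXiv:2610.39027, 2026.
\bibitem{SVWX} L.~Song, S.~Vempala, J.~Wilmes and B.~Xie. On the complexity of learning neural networks. \emph{NIPS}, 2017.
\bibitem{SC} L.~A. Stefanski and R.~J. Carroll. Deconvoluting kernel density estimators. \emph{Statistics}, 1990.
\bibitem{TT} H.~Taheri and C.~Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. arXiv:2302.09235, 2023.
\bibitem{Wang} P.~Wang, Y.~Lei, D.~Wang, Y.~Ying and D.-X. Zhou. Generalization guarantees of gradient descent for multi-layer neural networks. arXiv:2305.16891, 2023.
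\bibitem{Zhou} J.~Zhou, P.~Wang, D.~Wagner, Y.~Lei, M.~Kloft and Y.~Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}

\section{Lemmas}

The first three lemmas are standard. The last two concern the tanh function.

\begin{lemma}[{Hypercontractivity~\cite[Theorem 9.21]{OD}}]\label{lem:hyper}
If $T$ is a polynomial of degree at most $q$ in independent uniform signs and $s\ge2$, then $(\E|T|^s)^{1/s}\le(s-1)^{q/2}(\E T^2)^{1/2}$.
\end{lemma}

\begin{lemma}[Exponential Weights]\label{lem:ew}
Let $\pi_1$ be uniform on a finite set $D$, and let $\pi_{t+1}\propto\pi_te^{-\eta v_t}$ for $\eta>0$ and arbitrary $v_t\in\R^D$. For every distribution $\pi$ on $D$,
\[
\sum_{t=1}^n\ip{\pi_t-\pi}{v_t}\le\frac{\log|D|}{\eta}+\frac\eta2\sum_{t=1}^n\|v_t\|_\infty^2 .
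\]
\end{lemma}
\begin{proof}
Hoeffding's lemma gives $\log\ip{\pi_t}{e^{-\eta v_t}}\le-\eta\ip{\pi_t}{v_t}+\eta^2\|v_t\|_\infty^2/2$. The left-hand sides sum to $\log\ip{\pi_1}{e^{-\eta\sum_tv_t}}$, which is at least $-\eta\sum_t\ip{\pi}{v_t}-\log|D|$.
\end{proof}

\begin{lemma}[Gaussian Shift]\label{lem:shift}
Let $\bg\sim N(0,I_d)$, $\bv\in\R^d$ and $\rho(\bg)=\exp(\ip{\bv}{\bg}-\|\bv\|_2^2/2)$. Then $\E[\rho(\bg)G(\bg)]=\E G(\bg+\bv)$ for bounded measurable $G$, and
\[
\E|\rho(\bg)-1|\le\min\{2,\|\bv\|_2\},\qquad \E(\rho(\bg)-1)^2\le e^{\|\bv\|_2^2}.
\]
\end{lemma}
\begin{proof}
The function $\rho$ is the density of $N(\bv,I_d)$ with respect to $N(0,I_d)$. The relative entropy is $\|\bv\|_2^2/2$, so the first bound follows from the triangle inequality and Pinsker's inequality. The second follows from $\E\rho^2=e^{\|\bv\|_2^2}$.
\end{proof}

\begin{lemma}[Deconvolution]\label{lem:deconv}
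Let $\|\bx\|_2\le1$, $t\in\R$ and $\bg\sim N(0,I_d)$. The function~\eqref{eq:psi} satisfies
\[
|\psi(t,\bx)|\le3,\qquad\big|\E\,\psi\big(t+\ip{\bg}{\bx}/\sqrt\ell,\bx\big)-\tanh t\big|\le e^{-\ell}.
\]
\end{lemma}
\begin{proof}
We use the identity $\tanh t=\int_0^\infty\sin(\omega t)/\sinh(\pi\omega/2)\,d\omega$ \cite[3.981.1]{GR}. Let $\psi_0(t)$ be the same integral over $[0,\ell]$. Since $\ell\ge\log10$,
\[
|\psi_0(t)-\tanh t|\le\int_\ell^\infty3e^{-\pi\omega/2}d\omega\le2e^{-\pi\ell/2}\le e^{-\ell}.
\]
Moreover, $\E\sin(\omega(t+\ip{\bg}{\bx}/\sqrt\ell))=\sin(\omega t)\exp(-\omega^2\|\bx\|_2^2/(2\ell))$. By Fubini's theorem the expectation in the lemma equals $\psi_0(t)$, which proves the second claim. On $[0,\ell]$ the exponential factor in~\eqref{eq:psi} lies between $1$ and $e^{\omega/2}$. Hence
\[
|\psi(t,\bx)-\psi_0(t)|\le\int_0^\infty\frac{e^{\omega/2}-1}{\sinh(\pi\omega/2)}d\omega\le\int_0^\infty2e^{-(\pi-1)\omega/2}d\omega=\frac4{\pi-1}.
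\]
The first claim follows from $1+\frac1{10}+\frac4{\pi-1}<3$.
\end{proof}

\begin{lemma}[Exact Interpolation]\label{lem:interp}
For every $G:\{0,\dots,Q\}\to[-1,1]$ there is $\theta\in[-1,1]^{Q+1}$ such that
\[
\sum_{j=0}^Q\big[\tanh(4(t-j)+\theta_j)-\tanh(4(t-j)-\theta_j)\big]=G(t),\qquad t=0,\dots,Q.
\]
\end{lemma}
\begin{proof}
The term $j=t$ equals $2\tanh\theta_t$. Let $E_t(\theta)$ be the sum of the other terms. For $\theta$ in the cube, a term with $|t-j|=r\ge1$ has absolute value at most $1-\tanh(4r-1)\le2e^{2-8r}$. Thus $|E_t(\theta)|\le4\sum_{r\ge1}e^{2-8r}<1/2$. Since $\tanh1>3/4$, the continuous map
\[
\theta\mapsto\big(\artanh\big((G(t)-E_t(\theta))/2\big)\big)_{t=0}^Q
\]
sends the cube into itself. By Brouwer's theorem it has a fixed point, and this point solves the equations.
\end{proof}

\section{Proofs on Lower Bounds}\label{app:lower}

\subsection{Planting a Predicate near the Initialization}

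Let $q,N,Q$ be positive integers and $d=qN+1$. For $\bi=(i_1,\dots,i_q)\in[N]^q$ define the unit vector
\[
\bx(\bi)=(q+1)^{-1/2}(1,\mathbf e_{i_1},\dots,\mathbf e_{i_q})\in\R^d,
\]
where $\mathbf e_1,\dots,\mathbf e_N$ is the standard basis of $\R^N$. We call $\chi:[N]^q\to\{\pm1\}$ \emph{$Q$-simple} if $\chi(\bi)=G(\sum_{r=1}^qc_{r,i_r})$ for some $G:\{0,\dots,Q\}\to\{\pm1\}$ and nonnegative integers $c_{r,i}$ with $\sum_r\max_ic_{r,i}\le Q$.

\begin{lemma}[Planting]\label{lem:plant}
Let $\alpha\in(0,1)$ and $m\ge256Q^2$, let Assumption~\ref{ass:init} hold, and let
\begin{equation}\label{eq:eps}
0<\varepsilon\le(1440qQ^3)^{-\frac1{1-\alpha}}\,\Phi_\alpha(m,N).
\end{equation}
Put $J=\lceil\sqrt{m\varepsilon}\rceil$, $a=J/\sqrt m$, $p=\varepsilon/a^2\le1$, $K=2J(Q+1)$ and
\[
f_{\rm b}(\bx)=\sum_{k>K}\mu_k\tanh\ip{\bw_{0,k}}{\bx}.
\]
Given a $Q$-simple $\chi$ and a distribution $\nu$ on $[N]^q$, define $P_\chi$ as follows. With probability $1-p$, let $(\bx,y)=(0,0)$. With probability $p$, draw $\bi\sim\nu$ and let
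\[
\bx=\bx(\bi),\qquad y=f_{\rm b}(\bx(\bi))+a\chi(\bi).
\]
Then $P_\chi$ is realizable and satisfies Assumptions~\ref{ass:data} and~\ref{ass:reg}. Every function $f$ satisfies
\begin{equation}\label{eq:risk}
L(f)-L^*\ge\frac\varepsilon2\,\E_{\bi\sim\nu}\big(F(\bi)-\chi(\bi)\big)^2,\qquad F(\bi):=\frac{f(\bx(\bi))-f_{\rm b}(\bx(\bi))}{a}.
\end{equation}
\end{lemma}

Note that $a$, $p$ and $f_{\rm b}$ do not depend on $\chi$.

\begin{proof}
Write $\Phi=\Phi_\alpha(m,N)\le1$. We have $K\le4JQ$ and $\varepsilon\le1/(1440Q^2)$, so
\begin{equation}\label{eq:K}
\frac{2K}{\sqrt m}\le8Q\Big(\sqrt\varepsilon+\frac1{\sqrt m}\Big)\le1 .
\end{equation}
In particular, $K\le m$.

\emph{The teacher.} Let $G$ and $\mathbf c=(c_{r,i})\in\R^{qN}$ represent $\chi$, and take $\theta$ from Lemma~\ref{lem:interp}. Consider the $2(Q+1)$ vectors
\[
\sqrt{q+1}\,(\theta_j-4j,\ 4\mathbf c),\qquad\sqrt{q+1}\,(\theta_j+4j,\ -4\mathbf c),\qquad j=0,\dots,Q.
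\]
With $t=\sum_rc_{r,i_r}$, their inner products with $\bx(\bi)$ are $4(t-j)+\theta_j$ and $-(4(t-j)-\theta_j)$. Since tanh is odd, the sum of $\tanh\ip{\bv}{\bx(\bi)}$ over these vectors $\bv$ equals $G(t)=\chi(\bi)$. As $\|\mathbf c\|_2^2\le NQ^2$, each vector satisfies
\[
\|\bv\|_2^2\le(q+1)\big((4Q+1)^2+16NQ^2\big)\le82qNQ^2 .
\]
List each vector $J$ times to obtain $\bv_1,\dots,\bv_K$. Set $\bw_k^*=\sign(\mu_k)\bv_k$ for $k\le K$ and $\bw_k^*=\bw_{0,k}$ for $k>K$. Then $f_{\bW^*}(\bx(\bi))=f_{\rm b}(\bx(\bi))+a\chi(\bi)$ and $f_{\bW^*}(0)=0$. Hence $P_\chi$ is realizable and $L^*=0$, and~\eqref{eq:risk} follows from $pa^2=\varepsilon$. Also $|f_{\bW^*}-f_{\bW_0}|\le2K/\sqrt m$, so $|y|\le2$ by~\eqref{eq:K}.

\emph{Regularity.} The two networks agree at $\bx=0$. Using also $\|\bw_{0,k}\|_2^2\le4d\le8qN$, we get
\[
L(\bW_0)\le\frac{2pK^2}{m}\le32Q^2\varepsilon,\qquad
\|\bW^*-\bW_0\|_2^2\le K(164qNQ^2+16qN)\le720qQ^3JN .
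\]
Evaluating the definition of $\Lambda_\lambda$ at $\bW_0$ and at $\bW^*$ gives
\begin{align*}
\Lambda_\lambda&\le\min\{L(\bW_0),\lambda\|\bW^*-\bW_0\|_2^2\}
\le L(\bW_0)^{1-\alpha}\big(\lambda\|\bW^*-\bW_0\|_2^2\big)^\alpha\\
&\le720qQ^3\varepsilon^{1-\alpha}(JN)^\alpha\lambda^\alpha
\le\tfrac12\Phi^{1-\alpha}(JN)^\alpha\lambda^\alpha ,
\end{align*}
where the last step uses~\eqref{eq:eps}. Now $J\le2\max\{1,\sqrt{m\Phi}\}$, and the two terms of~\eqref{eq:Phi} give
\[
\Phi^{1-\alpha}N^\alpha\le1,\qquad
\Phi^{1-\alpha}\big(\sqrt{m\Phi}\,N\big)^\alpha=\Phi^{1-\alpha/2}(mN^2)^{\alpha/2}\le1 .
\]
Therefore $\Lambda_\lambda\le\lambda^\alpha$ for all $\lambda>0$.
\end{proof}

\subsection{Proof for Statistical Queries}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $N=\lceil55M\rceil$ and let $\nu$ be uniform on $[N]^q$. For $z\in\{\pm1\}^{q\times N}$ put $\chi_z(\bi)=\prod_{r=1}^qz_{r,i_r}$. This function is $q$-simple, with $c_{r,i}=(1-z_{r,i})/2$ and $G(t)=(-1)^t$. Apply Lemma~\ref{lem:plant} with $Q=q$ and equality in~\eqref{eq:eps}, and write $P_z$ for the resulting distribution. Let $P_\emptyset$ be obtained by replacing $\chi_z(\bi)$ with an independent uniform sign. Its labels also lie in $[-2,2]$, by~\eqref{eq:K}.

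Let $z$ be uniform. For a fixed $B:[N]^q\to[-1,1]$, put $T_B(z)=\E_{\bi\sim\nu}[B(\bi)\chi_z(\bi)]$. Distinct tuples give distinct monomials of degree $q$ in $z$, so $\E_zT_B^2\le N^{-q}$. Lemma~\ref{lem:hyper} with $s=M+1$ and the bound $55>e^4$ give $(\E_z|T_B|^s)^{1/s}\le(M/N)^{q/2}\le e^{-2q}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr_z\big(|T_B(z)|>e^{-q}\big)\le e^{-q(M+1)}.
\end{equation}
For a query $\varphi$ we have $\E_{P_z}\varphi-\E_{P_\emptyset}\varphi=pT_B(z)$, where
\[
B(\bi)=\tfrac12\big[\varphi(\bx(\bi),f_{\rm b}(\bx(\bi))+a)-\varphi(\bx(\bi),f_{\rm b}(\bx(\bi))-a)\big].
\]
Let the oracle for $P_z$ return $\E_{P_\emptyset}\varphi$ if this is within $e^{-q}$ of the true value, and the true value otherwise. It is valid because $e^{-q}\le e^{-b\ell}$.

Fix the internal randomness of the algorithm and run it with the answers $\E_{P_\emptyset}\varphi$. This produces at most $e^{qM}$ queries and an output $f$, none of which depends on $z$. Let $\bar F$ be the function $F$ of~\eqref{eq:risk} clipped to $[-1,1]$. Apply~\eqref{eq:tail} to all the queries and to $B=\bar F$. Since $q\ge3$, with probability at least $1-2e^{-q}\ge0.9$ over $z$ all these correlations are at most $e^{-q}$ in absolute value. On this event, the run with the oracle for $P_z$ also outputs $f$, and
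\[
\E_\nu(F-\chi_z)^2\ge\E_\nu(\bar F-\chi_z)^2\ge1-2T_{\bar F}(z)\ge0.9 .
\]
By~\eqref{eq:risk}, the excess risk averaged over $z$ and the internal randomness is at least $0.4\varepsilon$. So this bound holds for some fixed $z$. Finally, $q\le2b\ell$ and $N\le56M$ imply that $\varepsilon=(1440q^4)^{-1/(1-\alpha)}\Phi_\alpha(m,N)$ is at least a constant, depending on $\alpha$ and $b$, times $\ell^{-4/(1-\alpha)}\Phi_\alpha(m,M)$.
\end{proof}

\subsection{Proof for General Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
Suppose that the learner runs within the stated time. Fix a rational $\gamma''\in(0,\gamma)$. In part (b), take $\gamma''>\gamma'$ and choose $\delta\in(0,1)$ with $(1-\delta)\gamma''>\gamma'$. Let $q$ and $\mathsf P$ be given by Assumption~\ref{ass:prg} for $s=2/\gamma''$. We show how to break the generator.

For seed length $N$, put $n=\lceil N^{1/\gamma''}\rceil$, $m=\lceil n^\kappa\rceil$ and $d=qN+1$. For large $N$ we have $d\le n$ and $n+1\le\lfloor N^s\rfloor$. For every seed $z$, the function $\chi_z(\bi)=\mathsf P(z_{i_1},\dots,z_{i_q})$ is $Q$-simple with $c_{r,i}=2^{r-1}z_i$ and the constant $Q=2^q-1$. By~\eqref{eq:below}, $\Phi_\alpha(m,N)=n^{-\beta'+o(1)}$ for some $\beta'<\beta$. Fix a rational $\beta''\in(\beta',\beta)$, and let $\varepsilon$ be the largest power of two not exceeding $n^{-\beta''}$. For large $N$, Lemma~\ref{lem:plant} applies with $\nu$ uniform on tuples of distinct indices.

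The distinguisher reads the first $n+1$ tuples $\bi_t$ and signs $\xi_t$. Independently for each $t\le n$, it forms the example
\[
\big(\bx(\bi_t),\ f_{\rm b}(\bx(\bi_t))+a\xi_t\big)
\]
with probability $p$, and the example $(0,0)$ otherwise. These numbers can be computed without knowing $z$, in time polynomial in $n$ and the number of digits requested. The coins have rational bias and can be simulated with total error $o(1)$. The distinguisher runs the learner to obtain $f$, computes the value $F(\bi_{n+1})$ of~\eqref{eq:risk} within $1/2$, and uses its sign as a guess for $\xi_{n+1}$. If the learner exceeds its time bound, the guess is $+1$. The distinguisher accepts when the guess is correct.

If the signs are uniform, it accepts with probability $1/2$. If they come from the generator, then given $z$ the examples are independent draws from $P_{\chi_z}$, and $\bi_{n+1}\sim\nu$ is independent of them. A wrong guess requires $|F(\bi_{n+1})-\chi_z(\bi_{n+1})|\ge1/2$. By Markov's inequality and~\eqref{eq:risk}, this has probability at most
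\[
8\,\E[L(f)-L^*]/\varepsilon\le n^{\beta''-\beta+o(1)}=o(1).
\]
The advantage is therefore $1/2-o(1)$. The running time is polynomial in $n$ and in the time of the learner. This is polynomial in $N$ in part (a). In part (b) it is $\exp(O(n^{\gamma'}))$, which is at most $\exp(N^{1-\delta})$ for large $N$. Both conclusions contradict Assumption~\ref{ass:prg}.
\end{proof}

\section{Proofs on Upper Bounds}\label{app:upper}

\subsection{Proofs on Approximation}

\begin{proof}[Proof of Lemma~\ref{lem:reset}]
We may assume that $K\ge1$. Put $\varepsilon=L(\bW)-L^*$, $r=f_\bW(\bx)-y$ and $V=\sup_\bw|\E[r\tanh\ip{\bw}{\bx}]|$. For any bounded function $\Delta$,
\begin{equation}\label{eq:expand}
L(f_\bW+\Delta)=L(\bW)+\E[r\Delta(\bx)]+\tfrac12\E\Delta(\bx)^2 .
\end{equation}
Fix $\bw$. Choose a uniformly random set of $K$ neurons, and replace each of their weights $\bw_k$ with $\sign(\mu_k)\bw$. The change $\Delta$ in the network satisfies $|\Delta|\le2K/\sqrt m$, and its mean over the random set is
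\[
\frac K{\sqrt m}\tanh\ip{\bw}{\bx}-\frac Kmf_\bW(\bx).
\]
Every resulting network has risk at least $L^*$. Also $-rf_\bW=f_\bW(y-f_\bW)\le y^2/4\le1$. Averaging~\eqref{eq:expand} therefore gives
\[
-\varepsilon\le\frac K{\sqrt m}\E[r\tanh\ip{\bw}{\bx}]+\frac Km+\frac{2K^2}m .
\]
As tanh is odd, the infimum over $\bw$ of the expectation is $-V$. Hence $KV/\sqrt m\le\varepsilon+3K^2/m$.

The difference $f_{\bW'}-f_\bW$ is a sum of $2K$ terms of the form $\pm m^{-1/2}\tanh\ip{\bw}{\bx}$. By~\eqref{eq:expand},
\[
L(\bW')-L(\bW)\le\frac{2KV}{\sqrt m}+\frac{2K^2}m\le2\varepsilon+\frac{8K^2}m .\qedhere
\]
\end{proof}

The next lemma shows that the random dictionary represents any fixed network without heavy neurons.

\begin{lemma}\label{lem:repr}
Let $\bW$ be as in Theorem~\ref{thm:oracle}. There are distributions $\pi_h^\circ$ on $D_h$, depending on $\bW$ and $(\bg_j)$ but not on the data, such that $f^\circ=f_{\bW_0}+\sum_hA_h\sum_{\phi\in D_h}\pi_h^\circ(\phi)\phi$ satisfies
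\[
\E_\bg\big(f^\circ(\bx)-f_\bW(\bx)\big)^2\le n^{-2}\qquad\text{whenever }\|\bx\|_2\le1 .
\]
\end{lemma}
\begin{proof}
Write $\|X\|_\bg=(\E_\bg X^2)^{1/2}$ and $\bu_k=\bw_k-\bw_{0,k}$. Partition $[m]$ into
\[
I_0=\{k:\|\bu_k\|_2^2\le1\},\qquad I_h=\{k:2^{h-1}<\|\bu_k\|_2^2\le2^h\},\quad 1\le h\le H.
\]
Let $\rho_k$ be the density of Lemma~\ref{lem:shift} for $\bv=\sqrt\ell\,\bu_k$. For $k\in I_h$,
\begin{equation}\label{eq:var}
N_h^{-1}\,\E(\rho_k(\bg)-1)^2\le e^{\ell2^h}/N_h\le e^{-2\ell}.
\end{equation}
For $k\in I_h$ and $j\le N_h$, put $c_{k,j}=3\mu_k(\rho_k(\bg_j)-1)/N_h$. Let $S_k=\sum_{j\le N_h}c_{k,j}\phi_{k,j}$.

\emph{Accuracy.} By Lemma~\ref{lem:shift},
\[
\E_\bg S_k(\bx)=\mu_k\E\,\psi\big(\ip{\bw_k+\bg/\sqrt\ell}{\bx},\bx\big)-\mu_k\E\,\psi\big(\ip{\bw_{0,k}+\bg/\sqrt\ell}{\bx},\bx\big).
\]
By Lemma~\ref{lem:deconv}, this is within $2e^{-\ell}/\sqrt m$ of $\mu_k(\tanh\ip{\bw_k}{\bx}-\tanh\ip{\bw_{0,k}}{\bx})$. The summands of $S_k(\bx)$ are independent and $|\phi_{k,j}|\le1$, so by~\eqref{eq:var} its standard deviation is at most $3e^{-\ell}/\sqrt m$. The triangle inequality over $k$ gives
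\begin{equation}\label{eq:acc}
\Big\|f_{\bW_0}(\bx)+\sum_{k=1}^mS_k(\bx)-f_\bW(\bx)\Big\|_\bg\le5\sqrt m\,e^{-\ell}.
\end{equation}

\emph{Coefficient mass.} Let $Z_h=\sum_{k\in I_h}\sum_{j\le N_h}|c_{k,j}|$. By Lemma~\ref{lem:shift},
\[
\E Z_h\le\frac3{\sqrt m}\sum_{k\in I_h}\min\{2,\sqrt\ell\,\|\bu_k\|_2\}.
\]
For $h=0$, the Cauchy--Schwarz inequality gives $\E Z_0\le3\sqrt\ell R\le A_0$. For $h\ge1$, we have $|I_h|\le m$ and $|I_h|\le R^22^{1-h}$, so
\[
\E Z_h\le6|I_h|/\sqrt m\le6\sqrt{|I_h|}\le6\sqrt2\,R\,2^{-h/2}\le A_h .
\]
By~\eqref{eq:var} and the triangle inequality, $\|Z_h-\E Z_h\|_\bg\le3|I_h|e^{-\ell}/\sqrt m$.

Whenever $Z_h>A_h$, multiply the coefficients of level $h$ by $A_h/Z_h$. At any point this changes $\sum_kS_k$ by at most $\sum_h(Z_h-A_h)_+\le\sum_h|Z_h-\E Z_h|$, whose $\|\cdot\|_\bg$-norm is at most $3\sqrt m\,e^{-\ell}$. Level $h$ now has mass at most $A_h$. It is therefore $A_h$ times a convex combination of $D_h$, with any unused mass split equally between $\phi_{1,1}$ and $-\phi_{1,1}$. This defines $\pi_h^\circ$. Together with~\eqref{eq:acc}, the total error is at most $8\sqrt m\,e^{-\ell}\le1/n$.
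\end{proof}

\subsection{Proof of the Oracle Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We have $\log|D_h|\le\log(4m)+3\ell2^h\le4\ell2^h$ and $2^H\le2M$. Since $M\le n$, also $H+1\le2\ell$. Hence the number of updates is $n\sum_h|D_h|\le e^{10\ell M}$, and
\[
\Gamma:=(H+1)\sum_{h=0}^HA_h^2\log|D_h|\le1296\,\ell^4R^2,\qquad A=\sum_{h=0}^HA_h\le31R\sqrt\ell .
\]
Let $f^\circ$ and $\pi_h^\circ$ be given by Lemma~\ref{lem:repr}. Apply Lemma~\ref{lem:ew} at level $h$ with step size $\eta_h$, multiply by $A_h$ and sum over $h$. With $\|v_t\|_\infty$ taken over all features, this yields
\begin{equation}\label{eq:regret}
\sum_{t=1}^n\sum_{h=0}^HA_h\ip{\pi_{h,t}-\pi_h^\circ}{v_t}\le\frac\Gamma\eta+\frac\eta2\sum_{t=1}^n\|v_t\|_\infty^2 .
\end{equation}
Put $\bar v_t(\phi)=\E_{(\bx,y)}[(f_t(\bx)-y)\phi(\bx)]$. Since $L$ is convex as a function of $f$,
\begin{equation}\label{eq:convex}
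L(f_t)-L(f^\circ)\le\sum_{h=0}^HA_h\ip{\pi_{h,t}-\pi_h^\circ}{\bar v_t}.
\end{equation}

Let $\delta=(A+3)/n$. In the version with examples, condition on $(\bg_j)$ and the first $t-1$ examples. Then $v_t$ has mean $\bar v_t$, and $\|v_t\|_\infty^2$ has mean at most $2L(f_t)$. In the SQ version, the queries are bounded by $1$ on the domain of Assumption~\ref{ass:data}, because $|f_t(\bx)-y|\le A+3$. For every valid oracle, $\|v_t-\bar v_t\|_\infty\le\delta$ and so $\|v_t\|_\infty^2\le4L(f_t)+2\delta^2$. In both versions,~\eqref{eq:regret} and~\eqref{eq:convex} give
\[
\frac{1-2\eta}n\sum_{t=1}^n\E L(f_t)\le\E L(f^\circ)+\frac\Gamma{\eta n}+\eta\delta^2+2A\delta .
\]
The last two terms are $O(\ell R^2/n)$. By Lemma~\ref{lem:repr} and Young's inequality,
\[
\E L(f^\circ)\le(1+\eta)L(\bW)+\frac{1+1/\eta}{2n^2}.
\]
Finally, $L(\hat f)\le\frac1n\sum_tL(f_t)$ by convexity, and $(1+\eta)/(1-2\eta)\le1+6\eta$ for $\eta\le1/4$. These bounds combine to give the theorem.
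\end{proof}

\subsection{Proofs on Excess Risk Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The zero function has risk at most $2$, so $L^*\le2$ and we may assume that $\ell^4\le n$. Since $\Phi_\alpha(m,n)\le n^{-\alpha}$, we may also assume that $M\le n$. Define $\lambda\in[1/n,1]$ and $R\in[1,\sqrt n]$ by
\[
\lambda^\alpha=\max\big\{(\ell^4/n)^\beta,\ \Phi_\alpha(m,M)\big\},\qquad R^2=\lambda^{\alpha-1}.
\]
Let $\bW_\lambda$ attain the minimum in Assumption~\ref{ass:reg}. Then $L(\bW_\lambda)-L^*\le\lambda^\alpha$ and $\|\bW_\lambda-\bW_0\|_2\le R$. Obtain $\bW$ from $\bW_\lambda$ by returning to its initial value every column whose squared displacement exceeds $M$. Let $K\le R^2/M$ be the number of these columns.

We claim that $K^2/m\le\lambda^\alpha$. If $R^2\le M$, then $K=0$. Otherwise $\alpha<1$ and $\lambda^\alpha<M^{-\alpha/(1-\alpha)}$. As $\lambda^\alpha\ge\Phi_\alpha(m,M)$, we must then have $\lambda^{2-\alpha}\ge1/(mM^2)$, and so
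\[
\frac{K^2}m\le\frac{\lambda^{2\alpha-2}}{mM^2}\le\lambda^\alpha .
\]
Lemma~\ref{lem:reset} now gives $L(\bW)-L^*\le11\lambda^\alpha$. The matrix $\bW$ satisfies the conditions of Theorem~\ref{thm:oracle}, which yields
\[
\E[L(\hat f)]-L^*\lesssim\eta L^*+\lambda^\alpha+\frac{\ell^4\lambda^{\alpha-1}}{\eta n}.
\]
In the general case take $\eta=\lambda^\alpha/4$ and use $\ell^4/n\le\lambda^{1+\alpha}$. If $L^*=0$, take $\eta=1/4$ and use $\ell^4/n\le\lambda$. In both cases the right-hand side is $O(\lambda^\alpha)$.

It remains to bound the time. There are at most $e^{10\ell M}$ updates. Replacing each feature with a $[-1,1]$-valued approximation within $1/(nA)$ changes $f^\circ$ by at most $1/n$, which affects only constants. The function $\psi$ is Lipschitz in $t$ with a universal constant, so such an approximation is obtained by rounding $\bg_j$ and applying a quadrature rule of size $\mathrm{poly}(n,m,d)$ to~\eqref{eq:psi}. All other operations are elementary and need only polynomially many digits. The total time is $\mathrm{poly}(d)\,e^{O(\ell M)}$.
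\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $\ell=O(\log n)$. Part (a) is Theorem~\ref{thm:upper} with $M=n^\gamma$, for which $\Phi_\alpha(m,M)\le n^{-\beta}$.

For part (b), note that $\gamma>0$ forces $\alpha<1$. Let the tolerance be at least $n^{-b}$ with $b\ge1$, and apply Theorem~\ref{thm:sq} with $M=n^{\gamma'}$. For large $n$ we have $m\ge256q^2$ and $d=O(n^{\gamma'}\log n)\le n$. Moreover, $e^{-b\ell}\le n^{-b}$ and $e^{b\ell M}\ge\exp(n^{\gamma'})$. By~\eqref{eq:below}, the worst-case excess risk is at least $n^{-\beta'-o(1)}$ with $\beta'<\beta$. The statement about general learners is Theorem~\ref{thm:prg}(b).
\end{proof}

\end{document}
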